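# A Chaining Law for Learning Curves via Early Hypothesis Space Reduction

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalization bounds grow with the size of the hypothesis space, and they are tight when the distribution may be chosen anew for each sample size. A learner, however, faces one distribution. This paper determines how long one distribution can remain hard. For Lipschitz losses on a metric space $\mathcal H$, we count the sample sizes $n=4^jn_0$ at which the generalization error exceeds $\rho/\sqrt n$. After a burn-in, the minimax value of this count is given, up to universal constants, by
$$\Gamma(\rho)=\inf_{(\mathcal A_k)}\ \sup_{h\in\mathcal H}\ \sum_{k\ge0}2^k\log\Big(1+\frac{\operatorname{diam}A_k(h)}{\rho\,2^{k/2}}\Big),$$
where $(\mathcal A_k)$ ranges over the admissible partitions of generic chaining. No curvature, margin, smoothness, or uniqueness of the optimum is assumed. For metric entropy $r^{-p}$ with $p<2$, it follows that the optimal error at typical sample sizes has order $n^{-1/2}(\log n)^{-1/2-1/p}$. The optimal algorithm reduces the hypothesis space at random and makes its coarsest decisions from a small initial part of the sample.

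## 1 Introduction

A standard way to learn from $n$ i.i.d. samples $x^n$ is to solve
$$h_\lambda(x^n)\in\operatorname*{argmin}_{h\in\mathcal H}\ L(h;x^n)+\lambda\sqrt{V_n(h;x^n)/n},\tag{1}$$
where $L$ and $V_n$ are the empirical mean and variance of the loss. The choice $\lambda=0$ is empirical risk minimization (ERM), and $\lambda>0$ is variance-based regularization [15, 16]. For a $d$-dimensional space $\mathcal H$, the usual guarantees have order $\sqrt{d/n}$, up to variance and logarithmic factors.

Yabe and Maehara [22] asked whether the size of $\mathcal H$ can be removed from this leading term by reducing $\mathcal H$ empirically. Their positive answer is asymptotic and requires a smooth loss and a risk that is quadratic around a unique minimizer. Without such conditions, minimax lower bounds appear to rule out any improvement.

Those lower bounds use a different distribution for each $n$. They leave open whether one distribution can make a learner pay for the size of $\mathcal H$ again and again as the sample grows.

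**Our contribution.** We answer this question in terms of the geometry of $\mathcal H$. Call the sample sizes $n_j=4^jn_0$ *scales*, and call a scale *hard* if the error there exceeds $\rho/\sqrt{n_j}$. Under a burn-in condition on $n_0$, we prove two matching statements.

- One learner has $O(\Gamma(\rho)+1)$ hard scales in expectation, for every distribution (Theorem 8).
- For some Lipschitz loss, one random distribution makes each of $\Omega(\Gamma(\rho))$ consecutive scales hard with constant probability, for every learner (Theorem 9).

For large $\rho$, $\Gamma(\rho)$ has the order of $\gamma_2(\mathcal H)/\rho$, where $\gamma_2$ is Talagrand's functional. The classical rate $\gamma_2(\mathcal H)/\sqrt n$ can therefore persist for only a bounded number of scales. In dimension $d$, the dimension-free bound $1/\sqrt n$ fails at $O(\sqrt d)$ scales, and this order is optimal. For spaces of entropy $r^{-p}$ with $p<2$, we obtain the optimal rate at typical sample sizes:
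$$n^{-1/2}(\log n)^{-1/2-1/p}.$$
Tuning $\lambda$ in (1) within the usual range does not achieve the bound of Theorem 8, even on an interval (Section 4).

**Related studies.** Localized complexities [3, 14] and their variance-dependent versions [21, 22] treat one sample size at a time. They give fast rates when the set of near-optimal hypotheses shrinks quickly.

Learning curves of a fixed distribution were studied in [1, 4]. In agnostic binary classification, Hanneke and Xu [12] proved that ERM over a VC class has error $o(n^{-1/2})$ for every distribution. Hanneke and Moran [11] characterized the classes for which $o(n^{-1/2})$ is the optimal rate. Hinder and Jiang [13] give an $o(n^{-1/2})$ stochastic gradient method. These bounds do not quantify the gain over $n^{-1/2}$, and the lower bounds of [11, 12] concern only an infinite subsequence of sample sizes. Our results quantify the gain at most scales, uniformly over distributions and for infinite-dimensional spaces. They are bounds in probability, whereas [11, 12] bound expectations.

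Several of our tools are borrowed. Admissible partitions and separated trees are due to Talagrand [18]. Lemma 17 adapts his partitioning scheme, with a summation device like that of van Handel [19]. Exponential weights along a chain appear in [5, 8], and averaging over a simulated future appears in [17]. Integrating an error over the signal strength is familiar from Gaussian channels [9]. We also use Lindeberg's method with smoothed maxima [6, 7] and Assouad's hypercube [2].

The main new step is Lemma 15. It turns decisions made from an initial part of the sample into predictions with delayed feedback (compare [20]), and shows that the costs of the delays add up along the chain. The positivity fact behind it is a standard non-oscillation property of delay equations [10].

## 2 Preliminary

### 2.1 Risk minimization problem

Let $(\mathcal H,\operatorname{dist})$ be a compact metric space of diameter at most $1$. A *Lipschitz loss* is a function $\ell:\mathcal H\times\mathcal X\to[0,1]$, measurable in $x$, such that
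$$|\ell(h,x)-\ell(g,x)|\le\operatorname{dist}(h,g).$$
For a distribution $\mathcal P$ on $\mathcal X$, let $L^*(h)=\mathrm E\,\ell(h,X)$ and $L^*_{\min}=\min_hL^*(h)$. The *generalization error* is $\mathcal E(h)=L^*(h)-L^*_{\min}$. We write $L(h;x^m)$ for the average loss on the first $m$ samples.

A *learner* maps $n$ i.i.d. samples, and possibly internal randomness, to a hypothesis $\hat h_n\in\mathcal H$. It knows $\mathcal H$ and $\ell$ but not $\mathcal P$. The letter $C$ denotes universal constants that may change from line to line.

### 2.2 Existing study: reduction under local curvature

We recall the bound that motivates this paper. It is not used in our proofs.

**Theorem 1** ([22]). *Let $\mathcal H\subset\mathbf R^d$ be bounded, and let $\ell$ have bounded first and second derivatives in $h$. Suppose that $L^*$ has a unique minimizer $h^*$ and is locally quadratic in the sense of [22]. For large $n$, a data-dependent choice of $\lambda$ in (1) gives, with probability at least $1-\delta$,*
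$$\mathcal E(h_\lambda)\le\sqrt{\frac{8\operatorname{Var}[\ell(h^*,X)]\log(cn/\delta)}{n}}+O\Big(\sqrt{\frac{\log n}{n^{1+2/d}}}\Big).$$

The constant $c$ depends on $d$ and on the curvature. The scale $\lambda$ used there is $O(\sqrt{\log n})$.

## 3 Main Results

### 3.1 Terminology

**Definition 2** ([18]). An *admissible sequence* is a sequence $(\mathcal A_k)_{k\ge0}$ of successively finer partitions of $\mathcal H$ with $\mathcal A_0=\{\mathcal H\}$ and $|\mathcal A_k|\le2^{2^k}$. The cell of $\mathcal A_k$ containing $h$ is $A_k(h)$. The *chaining tail* is
$$\tau_K=\inf_{(\mathcal A_k)}\sup_h\sum_{k\ge K}2^{k/2}\operatorname{diam}A_k(h).$$
In particular, $\tau_0=\gamma_2(\mathcal H)$.

**Definition 3.** For $\rho>0$, let
$$\phi_k(r)=2^k\log\Big(1+\frac r{\rho2^{k/2}}\Big),\qquad\Gamma(\rho)=\inf_{(\mathcal A_k)}\sup_h\sum_{k\ge0}\phi_k(\operatorname{diam}A_k(h)).$$

Each $\phi_k$ is increasing and concave and vanishes at $0$. Moreover,
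$$\sqrt2\,\phi_k\le\phi_{k+1}\le2\phi_k,\qquad\phi_k(r)\le2^{k/2}r/\rho.\tag{2}$$

**Definition 4.** Let $n_0$ be a power of $4$, let $n_j=4^jn_0$, and let $J\ge1$. The *number of hard scales* of a learner under $\mathcal P$ is
$$T=\sum_{j=1}^J\Pr\big[\mathcal E(\hat h_{n_j})>\rho/\sqrt{n_j}\big].$$

**Assumption 5** (burn-in). There is an integer $K\ge0$ such that
$$\tau_K\le\rho/J^2\qquad\text{and}\qquad n_0\ge\big(2^KJ(2+1/\rho)\big)^{C_0},$$
where $C_0$ is a sufficiently large universal constant.

This assumption does not involve $\mathcal P$. It holds for all large $n_0$ whenever $\tau_K\to0$, and hence whenever Dudley's entropy integral is finite.

### 3.2 Examples

Let $\mathcal N(r)$ be the covering number of $\mathcal H$ at radius $r$.

**Proposition 6.** *The functional $\Gamma$ has the following orders.*

| Hypothesis space | $\Gamma(\rho)$ |
|---|---|
| $M\ge2$ points at mutual distance $1$ | $\log M\cdot\log\big(1+1/(\rho\sqrt{\log M})\big)$ |
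| Ball of diameter $1$ in a $d$-dimensional normed space | $d(y+y^2)$, where $y=\log\big(1+1/(\rho\sqrt d)\big)$ |
| $\log\mathcal N(r)\asymp\log^q(1/r)$, $q\ge1$ | $\log^{q+1}(1/\rho)$ |
| $\log\mathcal N(r)\asymp r^{-p}$, $0<p<2$ | $\rho^{-2p/(p+2)}$ |

*The constants in the first two rows are universal. The last two rows concern small $r$ and $\rho$, with constants depending on $\mathcal H$. In each row, Assumption 5 holds once $n_0$ exceeds a polynomial in $J$, $1/\rho$ and, where present, $\log M$ or $d$.*

The last row includes Hölder balls of smoothness $\alpha>m/2$ on $[0,1]^m$ under the uniform metric, with $p=m/\alpha$.

### 3.3 Early hypothesis space reduction algorithm

We may suppose that $\Gamma:=\Gamma(\rho)\le J$, since $T\le J$ for every learner.

**The tree.** Fix an admissible sequence with
$$\sup_h\sum_k\phi_k(\operatorname{diam}A_k(h))\le\Gamma+1.\tag{3}$$
Its cells, labelled by their levels, form a tree. For a node $v$ at level $k$, put
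$$\kappa_v=\frac{\operatorname{diam}v}{\rho2^{k/2}}.$$
This ratio is nonincreasing along each branch. The first node on a branch with $\kappa_v\le1$ is *terminal*, and the nodes above it are *internal*. By (3), internal nodes satisfy $2^k\le3J$. Hence the largest level $D$ of a terminal node satisfies $2^D\le6J$.

For internal $v$, let $W_v$ be the least power of two that is at least $2\log_2(1+\kappa_v)$. For terminal $v$, let $W_v=0$. The decision at $v$ will use the initial fraction
$$\theta_v=2^{-W_v}$$
of the sample. These fractions are nondecreasing along each branch.

**The coordinates.** Fix a second admissible sequence $(\mathcal A'_k)$ with
$$\sup_h\sum_{k\ge K}2^{k/2}\operatorname{diam}A_k'(h)\le2\rho/J^2.\tag{4}$$
Let $\mathcal Q$ be the common refinement of $\mathcal A_D$ and $\mathcal A'_K$, and choose a point $h_Q$ in each $Q\in\mathcal Q$. From $n_0$ pilot samples, compute the empirical covariance matrix $\hat\Sigma$ of $(\ell(h_Q,X))_Q$, with normalization $1/n_0$. Let $G\sim N(0,\hat\Sigma/\rho^2)$.

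**The scores.** For $z\in\mathbf R^{\mathcal Q}$, define recursively
$$\begin{aligned}
U_v(z)&=\max_{Q\subseteq v}z_Q&&(v\text{ terminal}),\\
\bar U_c(z)&=\mathrm E_G\,U_c\big(z+\sqrt{\theta_c-\theta_v}\,G\big)&&(c\text{ a child of an internal }v),\\
U_v(z)&=4W_v\log\sum_{c}\exp\frac{\bar U_c(z)}{4W_v}&&(v\text{ internal}).
\end{aligned}$$
The probability of moving from $v$ to its child $c$ is
$$p_v(c\mid z)=\exp\frac{\bar U_c(z)-U_v(z)}{4W_v}.$$
The data enter through the vectors
$$z^\theta_Q=-\frac{\theta\sqrt n}{\rho}\inf_{h\in Q}L(h;x^{\theta n}).\tag{5}$$

> **Algorithm 1** Early hypothesis space reduction
>
> **Input:** $n_j$ samples.
>
> 1. Compute $\hat\Sigma$ from $n_0$ samples. Let $x^n$ consist of $n=n_j/4$ further samples.
> 2. Start at the root $v=\mathcal H$.
> 3. While $v$ is internal, replace it by a child drawn from $p_v(\cdot\mid z^{\theta_v})$.
> 4. Choose $\hat Q\subseteq v$ maximizing $z^1_Q$, and output a minimizer of $L(\cdot;x^n)$ over the closure of $\hat Q$.

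Every $\theta_vn$ is an integer, because $2^{W_v}\le(1+1/\rho)^4\le n_0$.

**Remark 7.** The score $\bar U_c$ is the value of continuing in $c$ if the rest of the sample were pure noise. It favors cells that still contain many competitive hypotheses. Line 4 is ERM over the reduced space. If $\rho\ge1$, the root is terminal and the whole algorithm is ERM. The algorithm depends on the target $\rho$, and we make no claim about its running time.

### 3.4 Theoretical analysis regarding generalization error

**Theorem 8.** *Under Assumption 5, for every Lipschitz loss and every distribution $\mathcal P$, Algorithm 1 satisfies*
$$T\le C(\Gamma(\rho)+1).$$

**Theorem 9.** *There is a universal constant $C_1$ with the following property. Suppose that Assumption 5 holds and $\Gamma(\rho)\ge C_1J$. Then there are a Lipschitz loss on $\mathcal H$ and a prior on distributions such that every learner satisfies*
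$$\Pr\big[\mathcal E(\hat h_{n_j})>\rho/\sqrt{n_j}\big]\ge\tfrac14\qquad\text{for all }j=1,\dots,J.$$
*The probability includes the draw of $\mathcal P$, and the prior does not depend on $j$.*

Together these give our main result.

**Corollary 10.** *Under Assumption 5, with universal constants,*
$$1+\sup_{\ell}\ \inf_{\text{learner}}\ \sup_{\mathcal P}\ T\ \asymp\ 1+\min\{J,\Gamma(\rho)\}.$$

The logarithm in $\Gamma$ reflects two regimes. Choosing a child at level $k$ amounts to about $2^k$ binary decisions. Just before the data resolve one of them, getting it wrong costs about $\kappa_v\rho/\sqrt n$.

- If $\kappa_v$ is small, about $1/\kappa_v$ decisions are needed to make one scale hard.
- If $\kappa_v$ is large, one decision makes about $\log\kappa_v$ scales hard.

Theorem 9 schedules these decisions one after another. Theorem 8 shows that no distribution can do substantially more, whatever its correlations and however its near-optimal hypotheses are arranged.

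There are $J\asymp\log n$ scales between $\sqrt n$ and $n$. The error at a typical sample size is therefore $\rho/\sqrt n$, where $\Gamma(\rho)\asymp\log n$. We state this for polynomial entropy.

**Corollary 11.** *Let $\log\mathcal N(r)\asymp r^{-p}$ with $0<p<2$, and put $R(n)=n^{-1/2}(\log n)^{-1/2-1/p}$.*

*(i) For every Lipschitz loss and every $\delta>0$, there are a learner and a constant $A=A(\mathcal H,\delta)$ such that*
$$\limsup_{N\to\infty}\ \sup_{\mathcal P}\ \frac1{\log N}\sum_{n=2}^N\frac1n\Pr\big[\mathcal E(\hat h_n)>A\,R(n)\big]\le\delta.$$

*(ii) There is $a=a(\mathcal H)>0$ such that, for all large $N$, some Lipschitz loss and prior satisfy $\Pr[\mathcal E(\hat h_n)>aR(n)]\ge1/4$ for every learner and every $n\in[\sqrt N,N]$.*

*(iii) For $\mathcal H=\prod_{i\ge1}[0,i^{-1/p}]$ with the supremum metric, one loss and one prior satisfy this lower bound for all $n\ge2$.*

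## 4 Comparison with Variance-Based Regularization

The following example shows that reducing the space achieves something that reducing the regularization scale does not. Let $\mathcal H=[-1/2,1/2]$, let $X$ be uniform on $\{\pm1\}^2$, and let
$$\ell(h,x)=\tfrac15\big(2+x_1\cos h+x_2\sin h+e^{-1/|h|}\big),$$
where the last term is $0$ at $h=0$. This loss is smooth and Lipschitz, and its risk has a unique minimizer.

**Proposition 12.** *For any possibly data-dependent $\lambda=o_P(\sqrt n)$, the solution of (1) satisfies*
$$\sqrt n\,(\log n)^2\,\mathcal E(h_\lambda)\ \Rightarrow\ \tfrac45|Z|,\qquad Z\sim N(0,1).$$

This covers ERM and the algorithms of [15, 22] at any fixed confidence level. Take $n_0=4^J$ and $\rho=J^{-3}$. These methods then have $(1-o(1))J$ hard scales, whereas Algorithm 1 has $O(\log^2J)$.

## References

1. A. Antos and G. Lugosi. Strong minimax lower bounds for learning. *Machine Learning*, 1998.
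2. P. Assouad. Deux remarques sur l'estimation. *C. R. Acad. Sci. Paris*, 1983.
3. P. Bartlett, O. Bousquet, and S. Mendelson. Local Rademacher complexities. *Ann. Statist.*, 2005.
4. O. Bousquet, S. Hanneke, S. Moran, R. van Handel, and A. Yehudayoff. A theory of universal learning. *STOC*, 2021.
5. N. Cesa-Bianchi and G. Lugosi. On prediction of individual sequences. *Ann. Statist.*, 1999.
6. S. Chatterjee. A simple invariance theorem. Preprint, 2005.
7. V. Chernozhukov, D. Chetverikov, and K. Kato. Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors. *Ann. Statist.*, 2013.
8. P. Gaillard and S. Gerchinovitz. A chaining algorithm for online nonparametric regression. *COLT*, 2015.
9. D. Guo, S. Shamai, and S. Verdú. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
10. I. Győri and G. Ladas. *Oscillation Theory of Delay Differential Equations*. Oxford, 1991.
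11. S. Hanneke and S. Moran. A theory of universal agnostic learning. arXiv:2601.20961, 2026.
12. S. Hanneke and M. Xu. Universal rates of ERM for agnostic learning. *COLT*, 2025.
13. O. Hinder and Y. Jiang. Asymptotic lower bounds for continuous optimization. arXiv:2609.34303, 2026.
14. V. Koltchinskii. Local Rademacher complexities and oracle inequalities in risk minimization. *Ann. Statist.*, 2006.
15. A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.
16. H. Namkoong and J. Duchi. Variance-based regularization with convex objectives. *NeurIPS*, 2017.
17. A. Rakhlin, O. Shamir, and K. Sridharan. Relax and randomize: from value to algorithms. *NeurIPS*, 2012.
18. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, 2nd ed. Springer, 2021.
19. R. van Handel. Chaining, interpolation and convexity II: the contraction principle. *Ann. Probab.*, 2018.
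20. M. Weinberger and E. Ordentlich. On delayed prediction of individual sequences. *IEEE Trans. Inf. Theory*, 2002.
21. Y. Xu and A. Zeevi. Towards optimal problem dependent generalization error bounds in statistical learning theory. arXiv:2011.06186, 2020.
22. A. Yabe and T. Maehara. Empirical hypothesis space reduction. arXiv:1909.01576, 2019.

## A Proofs

### A.1 Proof of Proposition 6

Let $e_k$ be the least radius at which $2^{2^k}$ balls cover $\mathcal H$, with one ball when $k=0$. Every $\mathcal A_k$ has a cell of diameter at least $e_k$. Conversely, turn optimal covers into partitions, and let $\mathcal A_{k+1}$ be the common refinement of those of levels $0,\dots,k$. This is an admissible sequence, and the cells of $\mathcal A_{k+1}$ have diameter at most $2e_k$. By (2),
$$\sup_k\phi_k(e_k)\le\Gamma(\rho)\le C\sum_k\phi_k(e_k),\qquad\tau_{K+1}\le C\sum_{k\ge K}2^{k/2}e_k.$$
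In each row, the sum has the order of its largest term.

1. Here $e_k=1$ up to a level with $2^k\asymp\log M$, and $e_k=0$ afterwards. The nonzero terms grow geometrically by (2).
2. The volumetric bounds give $e_k\asymp2^{-u}$, where $u=2^k/d$. The terms have order $du\log\big(1+2^{-u}/(\rho\sqrt{du})\big)$. Those with $u\asymp1+y$ dominate and give $dy(1+y)$.
3. Here $\log(1/e_k)\asymp2^{k/q}$. The terms with $2^k\asymp\log^q(1/\rho)$ dominate.
4. Here $e_k\asymp2^{-k/p}$. The terms decay geometrically on both sides of $2^k\asymp\rho^{-2p/(p+2)}$, since $p<2$.

The bound on $\tau_{K+1}$ shows in each case that $2^K$ can be taken polynomial in the stated quantities. ∎

### A.2 Proof of Theorem 8

We first record the usual union bound of chaining.

**Lemma 13.** *Suppose that each level $k\ge0$ carries at most $2^{2^{k+1}}$ random variables $Y$, with $\Pr(|Y|>t\sigma_Y)\le2e^{-t^2/2}$ for all $t>0$. Then there is a random variable $\Xi$ with $\mathrm E\,\Xi\le C$ such that all of them satisfy $|Y|\le\Xi\,2^{k/2}\sigma_Y$.*

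*Proof.* For $t\ge3$, the least such $\Xi$ exceeds $t$ with probability at most $\sum_k2\cdot2^{2^{k+1}}e^{-2^kt^2/2}\le Ce^{-t^2/4}$. ∎

The next lemma provides the weights with which we average over scales. Let $W\in\{0,1,2,4,8,\dots\}$. For a sequence $\omega=(\omega_j)_{j\in\mathbf Z}$ that vanishes for all large $j$, put
$$(\mathsf D_W\omega)_j=\omega_{j+W}+4W(\omega_j-\omega_{j+1}).$$
Let $\mathcal C_W$ be the cone of such sequences with $\mathsf D_W\omega\ge0$. The cone $\mathcal C_0$ consists of the nonnegative ones. Every $\mathcal C_W$ contains the indicator of $\{j\le J\}$.

**Lemma 14.** *(i) If $W'\le W$, then $\mathcal C_W\subseteq\mathcal C_{W'}$.*

*(ii) Let $W\ge1$. For each $i\in\mathbf Z$ there is a probability vector $\omega^i\in\mathcal C_W$, supported on $j\le i$, such that*
$$\sum_j\omega^i_j\big(a_{j-W}+4W(a_j-a_{j-1})\big)=a_i\tag{6}$$
*for every sequence $a$ that is bounded on $j\le i$. Every $\omega\in\mathcal C_W$ is a nonnegative combination of the $\omega^i$.*

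*Proof.* (i) Let $W\ge1$ and $\omega\in\mathcal C_W$. We show by backward induction that
$$\omega_j\ge\big(1-\tfrac1{2W}\big)\omega_{j+1}\ge0.$$
Suppose this holds at all indices above $j$. Since $(1-\frac1{2W})^W\ge\frac12$, we have
$$\omega_{j+W}\le2\omega_{j+u}\qquad(1\le u\le W).$$
Hence $\omega_j\ge\omega_{j+1}-\omega_{j+W}/(4W)\ge(1-\frac1{2W})\omega_{j+1}$, which completes the induction. In particular, $\omega\in\mathcal C_0$. For $1\le W'\le W/2$,
$$4W'(\omega_{j+1}-\omega_j)\le\frac{W'}W\,\omega_{j+W}\le\omega_{j+W'},$$
so $\omega\in\mathcal C_{W'}$.

(ii) Backward recursion determines $\omega$ uniquely from $\mathsf D_W\omega$. Let $\omega^i$ solve $\mathsf D_W\omega^i=\mathbf 1_{\{i\}}$. It is nonnegative by (i). Summing its equation from an index $j\le i$ upwards gives
$$\sum_{l\ge j+W}\omega^i_l+4W\omega^i_j=1.$$
Thus $\omega^i$ is summable, and letting $j\to-\infty$ shows that its sum is $1$. Summation by parts gives (6). Finally, uniqueness gives $\omega=\sum_i(\mathsf D_W\omega)_i\,\omega^i$, where the sum is finite in each coordinate. ∎

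We now introduce a Lipschitz surrogate for success. Put
$$\Delta_Q=\inf_{h\in Q}L^*(h)-L^*_{\min},\qquad s_j=2^{j-1}\sqrt{n_0}/\rho\quad(j\in\mathbf Z).$$
At scale $j$ we have $s_j=\sqrt n/\rho$, and the target error is $1/(2s_j)$. The vector $\Delta$ is nonnegative and has a zero coordinate $Q^*$.

For a family of vectors $z=(z^\theta)_\theta$, let $P(v\mid z)$ be the probability that Line 3 ends at the terminal node $v$. Define
$$\Psi_j(z)=\sum_{v\text{ terminal}}P(v\mid z)\exp\big(U_v(z^1)-U_v(z^1+\tfrac12s_j\Delta)\big)\in(0,1].$$
Since $\hat Q$ attains $U_v(z^1)$, the exponent is at most $-s_j\Delta_{\hat Q}/2$. Therefore
$$\Pr\big[\Delta_{\hat Q}>1/(4s_j)\big]\le\frac{1-\mathrm E\,\Psi_j(z)}{1-e^{-1/8}}.\tag{7}$$

Given the pilot sample, let $(B_\theta)_{0\le\theta\le1}$ be a Brownian motion in $\mathbf R^{\mathcal Q}$ with $B_1$ distributed as $G$. The Gaussian counterpart of (5) is
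$$\zeta_j^\theta=B_\theta-\theta s_j\Delta.$$
Its noise does not depend on $j$. Its signal at node $v$ has strength $\theta_vs_j=s_{j-W_v}$, which is the full strength from $W_v$ scales earlier.

**Lemma 15.** *For every pilot sample, $\sum_{j=1}^J\big(1-\mathrm E_B\Psi_j(\zeta_j)\big)\le C(\Gamma+1)$.*

*Proof.* **Step 1: a logarithmic loss.** For $b\in\mathbf R^{\mathcal Q}$, define
$$R_v(j,b)=U_v(b-s_{j-1}\Delta)-U_v(b-s_j\Delta)\ge0.$$
For terminal $v$, put $\Lambda_v=R_v$. For internal $v$, define
$$\bar\Lambda_c(j,b)=\mathrm E_G\,\Lambda_c\big(j,b+\sqrt{\theta_c-\theta_v}\,G\big),$$
$$e^{-\Lambda_v(j,b)}=\sum_cp_v(c\mid b-s_{j-W_v}\Delta)\,e^{-\bar\Lambda_c(j,b)}.$$
The quantities $R_v$, $\Lambda_v$ and $\bar\Lambda_c$ all lie in $[0,s_j]$.

Run Line 3 on $\zeta_j$, and condition on reaching $v$ with $B_{\theta_v}=b$. By induction, the Markov property and Jensen's inequality, the conditional mean of the exponential factor in $\Psi_j$ is at least $e^{-\Lambda_v(j,b)}$. Writing $o$ for the root, we obtain
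$$1-\mathrm E\,\Psi_j(\zeta_j)\le\mathrm E\,\Lambda_o(j,B_{\theta_o}).\tag{8}$$

**Step 2: removing the delays.** We claim that, for every internal or terminal $v$ and every $b$,
$$\sum_j\omega_j\Lambda_v(j,b)\le\sum_j\omega_jR_v(j,b)\qquad\text{for all }\omega\in\mathcal C_{W_v}.\tag{9}$$
At terminal nodes this is an equality. Let $v$ be internal, let $W=W_v$, and assume (9) for its children. By Lemma 14(ii), it suffices to treat $\omega=\omega^i$.

Consider the following vectors indexed by the children of $v$, and the following function of such vectors:
$$y_j=\Big(\frac{\bar U_c(b-s_j\Delta)}{4W}\Big)_c,\qquad\bar\Lambda_j=\big(\bar\Lambda_c(j,b)\big)_c,\qquad\Phi(y)=\log\sum_ce^{y_c}.$$
The vectors $y_j$ are bounded on $j\le i$, and
$$\Lambda_v(j,b)=\Phi(y_{j-W})-\Phi(y_{j-W}-\bar\Lambda_j),\qquad R_v(j,b)=4W\big(\Phi(y_{j-1})-\Phi(y_j)\big).$$

By Lemma 14(i), $\omega\in\mathcal C_{W_c}$ for every child $c$. Averaging the induction hypothesis over $G$ gives, coordinatewise,
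$$\sum_j\omega_j\bar\Lambda_j\le4W\sum_j\omega_j(y_{j-1}-y_j).$$
Together with (6), this yields $\sum_j\omega_j(y_{j-W}-\bar\Lambda_j)\ge y_i$. The function $\Phi$ is convex and increasing, and $\omega$ is a probability vector. Hence
$$\sum_j\omega_j\Phi(y_{j-W}-\bar\Lambda_j)\ \ge\ \Phi(y_i)\ =\ \sum_j\omega_j\big(\Phi(y_{j-W})-R_v(j,b)\big),$$
where the equality is (6) for $a_j=\Phi(y_j)$. Rearranging proves (9).

Apply (9) at the root to the indicator of $\{j\le J\}$. The right side telescopes, so
$$\sum_{j\le J}\mathrm E\,\Lambda_o(j,B_{\theta_o})\le\mathrm E\,U_o(B_{\theta_o})-\mathrm E\,U_o(B_{\theta_o}-s_J\Delta)\le\mathrm E\,U_o(B_{\theta_o}).\tag{10}$$
The last inequality holds because $U_o(z)\ge z_{Q^*}$, by induction along the branch of $Q^*$.

**Step 3: the total budget.** An internal node at level $k$ has at most $2^{2^{k+1}}$ children, and $W_v\le4\log_2(1+\kappa_v)$. Thus
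$$U_v\le\max_c\bar U_c+32\,\phi_k(\operatorname{diam}v).$$
Follow the path that chooses, at each internal $v$, a child maximizing $\bar U_c(B_{\theta_v})$. In its terminal node, let $\tilde Q$ maximize $B_{1,Q}$. Iterating the last display and using (3) gives
$$\mathrm E\,U_o(B_{\theta_o})\le\mathrm E\,B_{1,\tilde Q}+32(\Gamma+1).$$

In each cell $v$ of the full sequence $(\mathcal A_k)$ that contains some $h_Q$, select one such point. Write $B_\theta(v)$ for the corresponding coordinate. Then $B_{1,\tilde Q}-B_1(o)$ is the sum of $B_1(c)-B_1(v)$ over the edges $(v,c)$ on the branch of $h_{\tilde Q}$. Only finitely many terms are nonzero, because the diameters tend to zero.

For internal $v$, the event that the path uses $(v,c)$ is determined by $B$ up to time $\theta_v$. In expectation, we may therefore replace this increment by $B_{\theta_v}(c)-B_{\theta_v}(v)$. Set $\theta_v=1$ below the terminal nodes as well.

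The Lipschitz property gives $\operatorname{Var}(G_Q-G_{Q'})\le\operatorname{dist}(h_Q,h_{Q'})^2/\rho^2$. Since $\theta_v\le\kappa_v^{-2}$ at internal nodes, each increment at level $k$ has standard deviation at most
$$\sqrt{\theta_v}\operatorname{diam}(v)/\rho\le2^{k/2}\min(1,\kappa_v).$$
Lemma 13 and (3) now give
$$\mathrm E\,B_{1,\tilde Q}\le C\sup_h\sum_k2^k\min(1,\kappa_{A_k(h)})\le C(\Gamma+1).$$
Combining this with (8) and (10) proves the lemma. ∎

It remains to return to the actual data. Define
$$\operatorname{osc}_m=\max_{Q\in\mathcal Q}\ \sup_{h,g\in Q}\big|L(h;X^m)-L^*(h)-L(g;X^m)+L^*(g)\big|.$$
Chain along $(\mathcal A_k')_{k\ge K}$. Hoeffding's inequality, Lemma 13 and (4) give
$$\mathrm E\operatorname{osc}_m\le\frac{C\rho}{J^2\sqrt m}.\tag{11}$$

**Lemma 16.** *For $1\le j\le J$ and $z$ given by (5), we have $|\mathrm E\,\Psi_j(z)-\mathrm E\,\Psi_j(\zeta_j)|\le C/J$. Both expectations include the pilot sample.*

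*Proof.* **Linearization.** All $U_v$ and $\bar U_c$ are $1$-Lipschitz in the supremum norm. Hence $\log\Psi_j$ is $(D+2)$-Lipschitz in the concatenated vector $(z^\theta)_\theta$. So is $\Psi_j$, because $\Psi_j\le1$. Moreover, $\Psi_j$ is unchanged when a constant vector is added to any $z^\theta$.

Let $\xi_i=(\ell(h_Q,X_i)-L^*(h_Q))_Q$. Up to a constant vector, $z^\theta$ is within $\theta s_j\operatorname{osc}_{\theta n}$ of
$$-\theta s_j\Delta-\frac1{\rho\sqrt n}\sum_{i\le\theta n}\xi_i.\tag{12}$$
By (11), this distance has mean at most $C\sqrt\theta/J^2$. The fractions $\theta$ are powers of $1/2$, so these means sum to at most $C/J^2$. Replacing $z$ by (12) therefore costs at most $C(D+2)/J^2\le C/J$.

**Smoothing.** Put $M=6J+2^K\ge\log(2|\mathcal Q|)$ and $\beta=J^2M$. In the definitions of the scores and of $\Psi_j$, replace each terminal maximum by $\beta^{-1}\log\sum_{Q\subseteq v}e^{\beta z_Q}$. Every score changes by at most $J^{-2}$. The resulting function $\tilde\Psi_j\le1$ is therefore within $C/J$ of $\Psi_j$.

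Call a function *$\alpha$-regular* if, for $q=1,2,3$, the absolute values of its partial derivatives of order $q$ sum to at most $\alpha^q$ at every point. The smoothed maxima are $2\beta$-regular. Averaging translates preserves regularity, and the parameters add under sums.

If the $f_c$ are $\alpha$-regular and $t\ge1$, differentiation bounds the three sums for $t\log\sum_ce^{f_c/t}$ by $\alpha$, $3\alpha^2$ and $13\alpha^3$. This function is thus $3\alpha$-regular. It follows that all smoothed scores are $(2\cdot3^D\beta)$-regular.

The logarithm of each summand of $\tilde\Psi_j$ is a combination of at most $2D+2$ scores, with coefficients in $[-1,1]$. One more use of the rule above controls $\log\tilde\Psi_j$. Since $\tilde\Psi_j\le1$, it is $\alpha$-regular with
$$\alpha=C(D+1)3^D\beta\le CJ^4M.$$

**Replacement.** Condition on the pilot sample. Replace the $\xi_i$ in (12), one at a time, by independent $N(0,\hat\Sigma)$ vectors. The final family has the law of $\zeta_j$. In Taylor's expansion the first-order terms vanish. The supremum norms of the old and new vectors have third moments at most $CM^{3/2}$. The total change in expectation is at most
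$$\frac{\alpha^2}{2\rho^2}\max_{Q,Q'}|\hat\Sigma_{QQ'}-\Sigma_{QQ'}|+\frac{C\alpha^3M^{3/2}}{\rho^3\sqrt n},$$
where $\Sigma$ is the covariance of $\xi_i$. By Hoeffding's inequality, the maximum has mean at most $C\sqrt{M/n_0}$. Since $n\ge n_0$, Assumption 5 makes the mean of the display at most $1/J$. ∎

*Proof of Theorem 8.* The output satisfies $\mathcal E(\hat h)\le\Delta_{\hat Q}+\operatorname{osc}_n$. By (11), $\Pr[\operatorname{osc}_n>1/(4s_j)]\le C/J^2$. Together with (7) and Lemma 16, this gives
$$\Pr\big[\mathcal E(\hat h_{n_j})>\rho/\sqrt{n_j}\big]\le C\big(1-\mathrm E\,\Psi_j(\zeta_j)\big)+C/J.$$
Sum over $j$ and apply Lemma 15. ∎

### A.3 Proof of Theorem 9

A *separated tree* is a rooted tree of nonempty compact subsets of $\mathcal H$ with the following properties.

- Each leaf is a singleton.
- Each other node $v$ has an integer $m_v\ge1$ and a radius $r_v>0$, and is the union of its $2^{m_v}$ children.
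- These children have diameters at most $r_v/4$ and mutual distances at least $3r_v/4$.

The radius of the root is at most $4/3$, and radii shrink by a factor of at least $3$ along each edge. The branches correspond to the points of the root set. The *value* of a finite separated tree is
$$\min_{\text{branches}}\ \sum_vm_v\log\Big(1+\frac{r_v}{\rho\sqrt{m_v}}\Big).$$
For nonempty $F\subseteq\mathcal H$, let $S(F)$ be the supremum of the values of finite separated trees inside $F$ with all $m_v\le2^K$. This is finite and increasing in $F$.

**Lemma 17.** *If $\tau_K\le\rho$, then $\Gamma(\rho)\le C(S(\mathcal H)+1)$.*

*Proof.* We may assume that $\mathcal H$ has at least two points. Put $S=S(\mathcal H)$. Two-point trees show that $0<\phi_0(\operatorname{diam}\mathcal H)\le S$.

Starting from $\mathcal F_0=\{\mathcal H\}$, we refine $\mathcal F_k$ to $\mathcal F_{k+1}$ for $k=0,\dots,K$. For $0\le i\le k$, define $r_{k,i}$ by $\phi_k(r_{k,i})=2^{1-i}S$. For $F\in\mathcal F_k$, let
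$$F^i=\big\{h\in F:\ S\big(F\cap\operatorname{Ball}(h,r_{k,i}/8)\big)+2^{1-i}S>S(F)\big\}.$$
Then $F^0=F$.

The set $F^i$ cannot contain $2^{2^k}$ points at mutual distances above $r_{k,i}$. Otherwise, joining nearly optimal trees around these points would give a tree in $F$ of value above $S(F)$. Hence $F^i$ is covered by $2^{2^k}$ balls of radius $r_{k,i}$.

Partition $F$ first by the largest $i$ with $h\in F^i$, and then by a covering ball of $F^i$ containing $h$. This gives at most $(k+1)2^{2^k}\le2^{2^{k+1}}$ pieces. Consequently $|\mathcal F_k|\le2^{2^{k+1}}$.

Fix $h$, and let $F_k$ be its cell in $\mathcal F_k$. If $i$ is its index at step $k$, write $r_k=r_{k,i}$ and $a_k=\phi_k(r_k)\le2S$. Then $\operatorname{diam}F_{k+1}\le2r_k$. We claim that, for $k\le K-12$,
$$a_k\le2^{1-k}S+2\big(S(F_k)-S(F_{k+13})\big)+\tfrac12a_{k+12}.\tag{13}$$

If $i=k$, the first term suffices. Otherwise put $r'=r_{k,i+1}$, so that $\phi_k(r')=a_k/2$. By the maximality of $i$,
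$$S\big(F_k\cap\operatorname{Ball}(h,r'/8)\big)\le S(F_k)-a_k/2.$$
If $r_{k+12}\le r'/16$, then $F_{k+13}$ lies in this intersection, and the second term suffices. If not, concavity and (2) give
$$a_{k+12}\ge\phi_{k+12}(r'/16)\ge4\phi_k(r')=2a_k,$$
and the third term suffices.

Sum (13), and bound each of the last twelve $a_k$ by $2S$. This gives $\sum_{k\le K}a_k\le108S$. Therefore $\sum_{k\le K}\phi_k(\operatorname{diam}F_k)\le CS$.

Finally, take an admissible sequence $(\mathcal A'_k)$ whose tail sum from level $K$ is at most $2\rho$. Let $\mathcal A_0=\mathcal A_1=\{\mathcal H\}$, and let $\mathcal A_{k+2}$ be the common refinement of $\mathcal F_{\min(k,K)}$ and $\mathcal A'_k$. This sequence is admissible. By (2), it shows that $\Gamma(\rho)\le C(S+1)$. ∎

We next turn a tree into a learning problem. The *slots* of a non-leaf node $v$ are the pairs $(v,i)$ with $1\le i\le m_v$. Suppose that every slot has an integer *date* $t\ge1$. Its *weight at scale $j$* is $2^{j-t}r_v/\sqrt{m_v}$ if $t\ge j$, and zero otherwise. Put $\eta_t=1/(64\sqrt{n_t})$.

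**Lemma 18.** *Consider a separated tree, finite or infinite, with dated slots. Suppose that the numbers $\eta_t$ over the slots of each node sum to at most $1/2$. Then there are a Lipschitz loss and a prior with the following property. For every $j$ such that the total weight at scale $j$ on each branch is finite and at least $w>0$, every learner satisfies*
$$\Pr\big[\mathcal E(\hat h_{n_j})>2^{-15}w/\sqrt{n_j}\big]\ge\tfrac14.$$

*Proof.* **The prior.** Draw independent uniform signs $\sigma_{t,l}$ for $t,l\ge1$. A sample consists of independent coins $x_{t,l}\in\{\pm1\}$ with means $\sigma_{t,l}\eta_t$. In each node, attach the slots of date $t$ to the coins $(t,1),(t,2),\dots$ in order. Thus different nodes share coins. Let $b(v,i)$ denote the coin attached to $(v,i)$.

**The loss.** Label the children of $v$ by $c\in\{\pm1\}^{m_v}$. Call the slot $(v,i)$ *wrong* for $c$ if $c_i\ne\sigma_{b(v,i)}$. Define
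$$g_v(c,x)=\mathbf 1\Big\{\sum_ic_ix_{b(v,i)}<0\Big\}-q_v,$$
where $q_v$ is the mean of the indicator when no slot is wrong. This number does not depend on $\sigma$.

Making one more slot of date $t$ wrong increases $\mathrm E\,g_v$ by $\eta_t$ times the probability that the other terms sum to $-1$ or $0$. For fair coins, this probability is at least $1/(2\sqrt{m_v})$. Our coins have density at least $1-\sum\eta_t\ge1/2$ with respect to fair ones. Hence
$$\mathrm E\,g_v(c,X)\ge\sum_{\text{wrong slots of }v}\frac{\eta_t}{4\sqrt{m_v}}.$$

Let $Y$ be the root set. For $h\in Y$, put $f(h,x)=\sum_vr_vg_v(c_v,x)$, where the sum runs along the branch of $h$ and $c_v$ is the child taken at $v$. Then $|f|\le2$. Two branches that split at $v$ have values of $f$ within $3r_v$ of each other, so $f$ is $4$-Lipschitz on $Y$. Extend it to $\mathcal H$ by
$$f(h,x)=\min\Big\{2,\ \inf_{h'\in Y}\big(f(h',x)+4\operatorname{dist}(h,h')\big)\Big\},$$
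and set
$$\ell(h,x)=\tfrac18\big(2+f(h,x)+4\operatorname{dist}(h,Y)\big).$$
This is a Lipschitz loss. Moving $h$ to a nearest point of $Y$ never increases it, so we may assume that the learner outputs a point of $Y$. The branch with no wrong slot is optimal. For every $h\in Y$, we obtain
$$\mathcal E(h)\ge\frac{2^{-11}}{\sqrt{n_j}}\times(\text{total weight at scale }j\text{ of the wrong slots of }h).\tag{14}$$

**The error of the learner.** Given $n_j$ samples, let $\mu_{t,l}=|\mathrm E[\sigma_{t,l}\mid\text{data}]|$. For fixed $t$, these variables are i.i.d. in $l$. Their mean is the total variation distance between the two possible laws of the $n_j$ tosses. By Pinsker's inequality, it is at most $\sqrt{2n_j}\,\eta_t$. The maximal inequality for averages of i.i.d. nonnegative variables gives
$$\Pr\Big[\exists\,t\ge j,\ m\ge1:\ \frac1m\sum_{l\le m}\mu_{t,l}>\frac14\Big]\le4\sum_{t\ge j}\frac{\sqrt2}{64}\,2^{j-t}<\frac14.$$

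Outside this event, condition on the data and on the learner's randomness. A slot attached to $(t,l)$ is wrong with probability at least $(1-\mu_{t,l})/2$. The slots of one node and one date have equal weights and use an initial segment of coins. Thus the wrong slots carry, in conditional expectation, at least $3/8$ of the weight of the output branch.

This fraction lies in $[0,1]$, so it exceeds $1/16$ with conditional probability at least $1/3$. The claim follows from (14), since $\frac34\cdot\frac13=\frac14$. ∎

*Proof of Theorem 9.* Let $A=2^{15}$. If $C_1$ is large enough, Lemma 17 gives a finite separated tree with all $m_v\le2^K$ and value above $3AJ$. Put $\kappa_v=r_v/(\rho\sqrt{m_v})$.

We date the slots from the root downwards. A counter $t$ starts at $1$, and each node passes the state of the procedure to all of its children.

- A slot with $\kappa_v\ge A$ gets the date $t+\lfloor\log_2(\kappa_v/A)\rfloor$. The counter then moves to that date plus one.
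- A slot with $\kappa_v<A$ gets the date $t$. The counter increases by one as soon as the $\kappa_v$ of the slots dated $t$ on the branch sum to at least $A$.

Fix a branch, and let $t^*$ be its final counter. By construction, its total weight at every scale $1\le j<t^*$ is at least $A\rho$.

Slots of the second kind contribute at most $2A$ per date to $\sum_{\text{slots}}\log(1+\kappa_v)$. A slot of the first kind that advances the counter by $u$ contributes at most $\log(1+A2^u)\le Au$. The value of the branch is therefore at most $3At^*$, which shows that $t^*>J$.

Assumption 5 gives $2^K\eta_1\le1/2$. Lemma 18 with $w=A\rho$ completes the proof. ∎

### A.4 Proofs of Corollaries 10 and 11

*Proof of Corollary 10.* The upper bound follows from Theorem 8 and $T\le J$. For the lower bound, let $J'=\min\{J,\lfloor\Gamma(\rho)/C_1\rfloor\}$. If $J'\ge1$, then Assumption 5 also holds for $J'$. By Theorem 9, the prior mean of $T$ is at least $J'/4$. ∎

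*Proof of Corollary 11.* (i) Fix $\varepsilon>0$. For each large power of two $J$, take $n_0=4^J$ and $\rho=(\varepsilon J)^{-1/2-1/p}$. By Proposition 6, Assumption 5 holds and $\Gamma(\rho)=O(\varepsilon J)$. Given $n$ samples, round $n$ down to $4^{J+j}$ with $1\le j\le J$, and run the corresponding algorithm.

Its target error is at most $A\,R(n)$ for some $A=A(\mathcal H,\varepsilon)$. The sample sizes rounded to one scale have total weight $\sum1/n\le2$. Sum Theorem 8 over the powers of two $J\le\log N$. This bounds the sum in (i) by $O(\varepsilon\log N)+o(\log N)$, uniformly in $\mathcal P$. Now take $\varepsilon$ small.

(ii) Let $n_0$ be the largest power of $4$ not exceeding $\sqrt N/4$, and let $J=\lceil\log N\rceil$. Take $\rho=a'J^{-1/2-1/p}$, with $a'$ so small that $\Gamma(\rho)\ge C_1J$. Every $n\in[\sqrt N,N]$ satisfies $n\le n_j<4n$ for some $1\le j\le J$. A learner using $n$ samples is also a learner using $n_j$ samples, so Theorem 9 applies.

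(iii) We use an infinite separated tree and $n_0=1$. A node at depth $i\ge0$ has $m=16^i$ and $r=(2m)^{-1/p}$. Its children assign the values $0$ or $r$ to the coordinates $m+1,\dots,2m$. Coordinates outside these blocks are zero. The children have diameter $16^{-1/p}r\le r/4$, as required.

Give the $l$-th slot of each node the date $l$. Then $\sum_t\eta_t\le1/2$, and all total weights are finite. At scale $j$, consider the first node on a branch with $m\ge j$. It has $m<16j$, and its $j$-th slot has weight $r/\sqrt m\asymp j^{-1/2-1/p}$. Apply Lemma 18 with $4^{j-1}<n\le4^j$. ∎

### A.5 Proof of Proposition 12

Write $u(h)=(\cos h,\sin h)$ and $f(h)=e^{-1/|h|}$. Let $\bar x$ and $\hat V$ be the sample mean and sample covariance. Five times the objective in (1) equals
$$2+f(h)+\bar x\cdot u(h)+\frac\lambda{\sqrt n}\sqrt{u(h)^\top\hat Vu(h)}.$$
We have $\hat V=I+O_P(n^{-1/2})$. The last term is therefore a constant plus a function that, together with its derivative, is uniformly $o_P(n^{-1/2})$.

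Comparison with $h=0$ gives $f(h_\lambda)=O_P(n^{-1/2})$, so $h_\lambda\to0$ in probability. The first-order condition then gives
$$\sqrt n\,|f'(h_\lambda)|=\sqrt n\,|\bar x_2|+o_P(1)\ \Rightarrow\ |Z|.$$
Since $|f'(h)|=h^{-2}f(h)$, taking logarithms shows that $|h_\lambda|\log n\to2$ in probability. The claim follows from $\mathcal E(h_\lambda)=h_\lambda^2|f'(h_\lambda)|/5$. ∎
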